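\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\B}{\mathcal B_1}
\newcommand{\fd}{f^\dagger}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{When network size alone yields regularization for ill-posed inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expanding neural network methods solve an ill-posed equation by widening a network until the discrepancy principle is met. Their convergence theory requires a bound or a penalty on the weights. We determine when the width regularizes by itself. For a linear operator that smooths by $a$ derivatives in dimension $d$, and ReLU networks with $L$ hidden layers and arbitrary weights, the critical Sobolev smoothness of the solution is $s_*=(d\max\{1,L/2\}-1)a$. Above it, every output of the method converges in $L^{2/(2a+1)}$. This Lebesgue exponent is optimal, and we find the sharp exponent of the convergence rate. Below it, there are a solution and noisy data for which every output tends to infinity in measure. In particular, the width of a shallow network regularizes on the Barron space if and only if $2a(d-1)\le d+3$, and on any given Sobolev space sufficiently deep networks fail. The proofs rest on a sharp stability estimate that holds for all networks, however they are trained.
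\end{abstract}

\maketitle

\section{Introduction}

We consider the linear operator equation
\begin{equation}\label{eq}
Af=g,\qquad A:L^2(\Omega)\to\Y,\quad \Omega=(0,1)^d,
\end{equation}
where $\Y$ is a real Hilbert space and $A$ smooths by $a>0$ derivatives. The solution $\fd$ is to be recovered from data $g^\delta$ with
\begin{equation}\label{noise}
\|g^\delta-g\|_\Y\le\delta .
\end{equation}

Wang, Zhu and Zhang \cite{WZZ} introduced the expanding neural network method (ENN), which fits $g^\delta$ by wider and wider shallow ReLU networks and stops by the discrepancy principle. They proved convergence for solutions in the Barron space $\B$, and later treated deep networks \cite{ZWZ}. The guiding idea, which also motivates underparametrized image priors \cite{HH}, is that the size of the network is the regularization parameter. All of their convergence proofs, however, draw compactness from a bound on the weights or from a penalty. They leave open what the size itself contributes.

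For linear trial spaces this is the classical question of regularization by projection. Least squares projection can diverge \cite{Sei}. It converges when an inverse inequality matches the approximation order \cite{Nat77}; see \cite{KO} for the discrepancy principle. Burger and Engl \cite{BE} studied the coupling of width and noise level for network training with direct data. For networks the main obstacle is the inverse inequality. Three neurons form an arbitrarily thin spike, so the usual inequalities between Sobolev norms fail \cite{HSX}. They can be restored for fixed, well separated inner weights \cite{LMX}. For univariate splines with free knots, Petrushev \cite{Pet88} obtained an inverse inequality by lowering the Lebesgue exponent, and this was applied to deep networks in \cite{GKNV}. These results concern approximation and do not decide whether ENN converges without weight control. We address three questions.
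\begin{itemize}
\item[(\textbf{Q1}):] How wide may a network with arbitrary weights be, if a small residual is to imply a small error?
\item[(\textbf{Q2}):] Does ENN remain a regularization method when the weight bound and the penalty are both removed, and in which topology?
\item[(\textbf{Q3}):] What are the resulting convergence rate and width, and how do they depend on the depth?
\end{itemize}

For networks with $L$ hidden layers, the answers are expressed by the numbers
\begin{equation}\label{crit}
q=\frac{2}{2a+1},\qquad s_*=(\kappa d-1)a,\qquad\text{where }\kappa=\max\{1,L/2\}.
\end{equation}
We show that on $H^s(\Omega)$, $0\le s<s_*+2\kappa d$, the unconstrained method converges in $L^p$ if and only if $p\le q$ and $s\ge s_*$. The only case left undecided is the endpoint $s=s_*$ when $L=2$ and $d\ge3$. For $s>s_*$ the error is of order $\delta^{(s-s_*)/(s+a)}$, while for $s<s_*$ the error can blow up at that rate on almost all of $\Omega$. For shallow networks the same holds on $\B$, with $s=(d+3)/2$. The divergence affects every network of the selected width that passes the discrepancy test, so no choice of optimizer can prevent it.

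The threshold compares two counts. A network of width $n$ has about $n^{\min\{L,2\}}$ parameters, and these determine how well it can fit the data. It can also oscillate about $n^L$ times along a line, and this determines how much it can amplify noise. Natterer's scheme \cite{Nat77} turns such a comparison into a sufficient condition. To prove necessity, we construct solutions whose approximation error stagnates over long ranges of widths. At suitable noise levels this error uses up the whole tolerance of the discrepancy principle, which forces the network to reproduce the noise.

Section \ref{sec:pre} fixes the setting and states the approximation results, which are proved in the appendices. Section \ref{sec:stab} contains the stability estimate, and Section \ref{sec:enn} the convergence and divergence theorems. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes.

\section{Preliminaries on smoothing operators and networks}\label{sec:pre}

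We write $\|\cdot\|_p$ for the (quasi-)norm of $L^p(\Omega)$. Constants $c,C>0$ may depend on the fixed data of the problem, but not on widths, mesh sizes or $\delta$. For $f\in L^2(\Omega)$ let
\[
\|f\|_+=\sup\Big\{\int_\Omega f\varphi:\ \varphi\in C_c^\infty(\R^d),\ \|\varphi\|_{H^a(\R^d)}\le1\Big\},
\]
and let $\|f\|_-$ be the same supremum over $\varphi\in C_c^\infty(\Omega)$. Working with both versions of the $H^{-a}$ norm accommodates different boundary conditions. The following is assumed throughout.

\begin{assumption}\label{ass}
The operator $A$ is linear, and $c\|f\|_-\le\|Af\|_\Y\le C\|f\|_+$ for all $f\in L^2(\Omega)$.
\end{assumption}

Fix $L\ge1$ and let $\sigma(t)=\max\{t,0\}$. Let $\Sigma_n$ be the set of functions $T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1:\Omega\to\R$, where the $T_j$ are arbitrary affine maps and each hidden layer has at most $n$ neurons. It is invariant under scalar multiplication, and $\Sigma_n+\Sigma_m\subset\Sigma_{n+m}$. It has $O(n^\nu)$ parameters, where $\nu=\min\{L,2\}$. Put
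\[
E_n(f)=\inf_{u\in\Sigma_n}\|A(f-u)\|_\Y .
\]
By homogeneity of $\sigma$, the Barron space $\B$ of \cite{WZZ} consists of the functions
\begin{equation}\label{barron}
f=\int_{S^d}\sigma_z\,d\mu(z),\qquad \sigma_z(x)=\sigma(z\cdot(x,1)),
\end{equation}
with $\mu$ a finite signed measure. Its norm is equivalent to the least total variation of such a $\mu$.

By a \emph{solution class of order $s$} we mean either
\[
X=H^s(\Omega)\ \text{ with }0\le s<s_*+2\kappa d,\qquad\text{or}\qquad X=\B\ \text{ with }L=1,\ s=\tfrac{d+3}{2}.
\]
We set $\beta=\nu(s+a)/d$. Since $\kappa=L/\nu$, the upper bound on $s$ in the Sobolev case says that $\beta<L(a+2)$, and
\begin{equation}\label{exponent}
1-\frac{La}{\beta}=\frac{s-s_*}{s+a}.
\end{equation}
We call $L=2$, $d\ge3$ the \emph{exceptional case}.

Fix an integer $k>\max\{a,s,2\}$. Let $\cP_R$ be the space of piecewise polynomials of degree less than $k$ on the partition of $\Omega$ into $R^d$ equal cubes.

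\begin{lemma}\label{lem:mom}
Let $0<\lambda\le1$. If $|\int_\Omega e\varphi|\le C\lambda^k\|e\|_2\|\varphi\|_{H^k(\R^d)}$ for all $\varphi$, then $\|e\|_+\le C'\lambda^a\|e\|_2$. This applies with $\lambda=1/R$ if $e$ is orthogonal in $L^2(\Omega)$ to $\cP_R$, or to all polynomials of degree at most $R$.
\end{lemma}

\begin{proof}
Split $\varphi$ with $\|\varphi\|_{H^a}\le1$ at frequency $1/\lambda$. The low part has $H^k$ norm at most $C\lambda^{a-k}$, and the high part has $L^2$ norm at most $\lambda^a$. The last statement follows from the Bramble--Hilbert lemma and Jackson's theorem.
\end{proof}

The next two propositions give approximation rates in the data space. For their predecessors in Lebesgue norms, see \cite{Pet98,MSX,LSYZ} and \cite{SX}, respectively.

\begin{proposition}\label{prop:sob}
Let $0\le s<s_*+2\kappa d$ and $f\in H^s(\Omega)$. Outside the exceptional case, $E_n(f)\le Cn^{-\beta}\|f\|_{H^s}$ and $E_n(f)=o(n^{-\beta})$. In the exceptional case, $E_n(f)\le C_\epsilon n^{-\beta+\epsilon}\|f\|_{H^s}$ for every $\epsilon>0$.
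\end{proposition}

In all cases it follows that
\begin{equation}\label{smooth}
E_n(f)=O(n^{-\beta'})\qquad\text{for } f\in C^\infty(\overline\Omega)\text{ and every }\beta'<L(a+2).
\end{equation}

\begin{proposition}\label{prop:bar}
Let $L=1$, $s=(d+3)/2$ and $f\in\B$. Then $E_n(f)\le Cn^{-\beta}\|f\|_{\B}$. If $d\ge2$, then $E_n(f)=o(n^{-\beta})$.
\end{proposition}

The last proposition provides solutions whose approximation error stagnates.

\begin{proposition}\label{prop:plat}
Every solution class $X$ contains a function $\fd$ for which there are integers $m_\ell\to\infty$ with
\[
E_{m_\ell}(\fd)=m_\ell^{-\beta+o(1)},\qquad E_{\ell m_\ell}(\fd)/E_{m_\ell}(\fd)\to1\qquad(\ell\to\infty).
\]
\end{proposition}

\section{A stability estimate for networks with arbitrary weights}\label{sec:stab}

Let $\bar f_n$ be the piecewise constant function obtained by averaging $f$ over the grid cubes of side $n^{-L}$.

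\begin{theorem}\label{thm:stab}
For all $n\ge1$, $u\in\Sigma_n$ and $f\in L^2(\Omega)$,
\begin{equation}\label{stab}
\|u-f\|_q\le C\big(n^{La}\|A(u-f)\|_\Y+\|f-\bar f_n\|_2\big).
\end{equation}
In particular,
\begin{equation}\label{bern}
\|u\|_q\le Cn^{La}\|Au\|_\Y .
\end{equation}
\end{theorem}

\begin{proof}
Put $N=n^L$. We partition $\Omega$, up to a null set, into open convex polytopes on which $u$ is affine. Each layer cuts each existing cell by at most $n$ hyperplanes, so a line meets at most $(n+1)^L$ cells, as in \cite{Tel}. Intersect these cells with the grid cubes of side $1/N$. On each resulting cell $K$ the function $w=u-\bar f_n$ is affine, and a line parallel to an axis meets at most $CN$ cells.

Let $\rho_K\le1/N$ be the inradius of $K$, and set $\rho=\rho_K$ on $K$. The prisms of height $\rho_K$ over the facets cover $K$, so $|K|\le\rho_K|\partial K|$. Also $|\partial K|\le2\sum_i|\pi_iK|$, where $\pi_i$ is the projection along the $i$th axis. Counting cells along lines gives $\sum_K|\pi_iK|\le CN$. Hence
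\begin{equation}\label{perim}
\int_\Omega\rho^{-1}\le\sum_K|\partial K|\le CN .
\end{equation}

Let $K'$ be the image of $K$ under the homothety of ratio $1/2$ about the centre of a largest inscribed ball. With this centre as origin, an affine function satisfies $w(x)=3w(x/2)-2w(x/4)$. Therefore
\begin{equation}\label{remez}
\|w\|_{L^2(K)}\le C\|w\|_{L^2(K')}.
\end{equation}
By convexity, the ball of radius $\rho_K/2$ about any point of $K'$ lies in $K$.

By the Hahn--Banach theorem there is $F\in H^{-a}(\R^d)$ that equals $u-f$ in $\Omega$ and has norm $\|u-f\|_-$. Let $\varphi$ be an even smooth function of integral one supported in the open unit ball. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$ and $\Phi=\sup_{j\ge0}2^{-ja}|\varphi_j*F|$. Since $a>0$, we have $\sum_{j\ge0}2^{-2ja}|\hat\varphi(2^{-j}\xi)|^2\le C(1+|\xi|)^{-2a}$. Plancherel's theorem gives $\|\Phi\|_2\le C\|u-f\|_-$.

For $x\in K'$ choose $j$ with $\rho_K/4<2^{-j}\le\rho_K/2$. Convolution with $\varphi_j$ reproduces affine functions, so
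\[
|w(x)|=|\varphi_j*F(x)+\varphi_j*(f-\bar f_n)(x)|\le C\rho_K^{-a}\Phi(x)+C\mathcal M(f-\bar f_n)(x),
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. Multiply by $\rho_K^a\le N^{-a}$, use \eqref{remez} and sum the squares over $K$. This yields
\[
\|\rho^aw\|_2\le C\|u-f\|_-+CN^{-a}\|f-\bar f_n\|_2 .
\]
Since $1/q=1/2+a$, H\"older's inequality and \eqref{perim} give
\[
\|w\|_q\le\|\rho^aw\|_2\Big(\int_\Omega\rho^{-1}\Big)^a\le CN^a\|u-f\|_-+C\|f-\bar f_n\|_2 .
\]
Now \eqref{stab} follows from $u-f=w-(f-\bar f_n)$, $q<2$ and Assumption \ref{ass}.
\end{proof}

\begin{corollary}\label{cor:any}
Let $\fd\in L^2(\Omega)$. If $u^\delta\in\Sigma_{n(\delta)}$ satisfies $\|Au^\delta-g^\delta\|_\Y=O(\delta)$ and $n(\delta)^{La}\delta\to0$, then $u^\delta\to\fd$ in $L^q(\Omega)$.
\end{corollary}

\begin{proof}
Apply \eqref{stab} with $n=\max\{n(\delta),\lceil\delta^{-1/(2La)}\rceil\}$, which tends to infinity.
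\end{proof}

The hypotheses involve only the residual and the width, so they can be checked after any training procedure.

\section{The expanding neural network method without weight control}\label{sec:enn}

As in \cite{WZZ}, fix $\tau>1$ and widths $b(1)<b(2)<\cdots$ with $b(j+1)\le C_bb(j)$. For $L=1$, the following algorithm is the method ENN1 of \cite{WZZ} with the parameter radius removed and an output bias allowed.

\begin{algorithm}[H]
\caption{Expanding neural network method with unconstrained weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $g^\delta$, $\delta$, $\tau$, $b$
\STATE $j\gets1$
\WHILE{no $u\in\Sigma_{b(j)}$ satisfies $\|Au-g^\delta\|_\Y\le\tau\delta$}
\STATE $j\gets j+1$
\ENDWHILE
\RETURN $n(\delta)=b(j)$ and any $f^\delta\in\Sigma_{n(\delta)}$ with $\|Af^\delta-g^\delta\|_\Y\le\tau\delta$
\end{algorithmic}
\end{algorithm}

We call each such $f^\delta$ an \emph{output}. A least squares minimizer over $\Sigma_{n(\delta)}$ need not exist, but if it does, it is an output. The algorithm terminates because networks are dense in $L^2(\Omega)$. If some element of $\Sigma_m$ with $m\ge b(1)$ passes the discrepancy test, then $n(\delta)\le C_bm$.

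\subsection{Convergence}

\begin{theorem}\label{thm:conv}
Let $\fd$ belong to a solution class of order $s$, let $g^\delta$ satisfy \eqref{noise}, and let $f^\delta$ be any output of Algorithm \ref{alg}. Outside the exceptional case, the following hold as $\delta\to0$.
\begin{itemize}
\item[(a)] If $s\ge s_*$, then $f^\delta\to\fd$ in $L^q(\Omega)$.
\item[(b)] If $s>s_*$, then
\[
n(\delta)=O\big(\delta^{-\frac{d}{\nu(s+a)}}\big),\qquad\|f^\delta-\fd\|_q=O\big(\delta^{\frac{s-s_*}{s+a}}\big).
\]
\end{itemize}
In the exceptional case, \textup{(b)} holds with an extra factor $\delta^{-\epsilon}$ in both bounds, for every $\epsilon>0$. In particular, \textup{(a)} then holds for $s>s_*$.
\end{theorem}

\begin{proof}
Let $m\ge b(1)$ be the least integer with $E_m(\fd)<(\tau-1)\delta$. Then $n(\delta)\le C_bm$, and either $m=b(1)$ or
\begin{equation}\label{minm}
(\tau-1)\delta\le E_{m-1}(\fd).
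\end{equation}

(a) By \eqref{exponent}, $\beta\ge La$. Propositions \ref{prop:sob} and \ref{prop:bar} give $E_n(\fd)=o(n^{-La})$; for $X=\B$ and $d=1$ this is because $\beta>a$. By \eqref{minm}, $m^{La}\delta\to0$, and Corollary \ref{cor:any} applies.

(b) Now $E_n(\fd)\le Cn^{-\beta}$ with $\beta>La$. By \eqref{minm}, $n(\delta)\le n:=\lceil C\delta^{-1/\beta}\rceil$. Put $u_0=f^\delta$ and choose $u_j\in\Sigma_{2^jn}$, $j\ge1$, with $\|A(u_j-\fd)\|_\Y\le C(2^jn)^{-\beta}$. This bound also holds for $j=0$, because $\|A(u_0-\fd)\|_\Y\le(\tau+1)\delta$. By \eqref{stab}, $u_j\to\fd$ in $L^q$. By \eqref{bern},
\[
\|u_{j+1}-u_j\|_q\le C(2^jn)^{La-\beta}.
\]
The functional $\|\cdot\|_q^{\min\{1,q\}}$ is subadditive. Summing over $j$ gives $\|f^\delta-\fd\|_q\le Cn^{La-\beta}\le C\delta^{1-La/\beta}$, which is the claim by \eqref{exponent}. In the exceptional case, use any exponent in $(La,\beta)$ in place of $\beta$.
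\end{proof}

\begin{remark}
Convergence for $s\ge s_*+2\kappa d$ follows by inclusion. Convergence in $L^q$ implies convergence in measure. Thus, if $\fd$ takes values in a known bounded interval, the outputs clipped to that interval converge in every $L^p$ with $p<\infty$.
\end{remark}

\subsection{Divergence and sharpness}

\begin{theorem}\label{thm:div}
Let $X$ be a solution class of order $s$. There are $\fd\in X$ and $\delta_\ell\to0$ with the following properties.
\begin{itemize}
\item[(a)] There are data $g^{\delta_\ell}$ satisfying \eqref{noise} such that every output of Algorithm \ref{alg} obeys
\[
|f^{\delta_\ell}-\fd|\ge\delta_\ell^{\frac{s-s_*}{s+a}+o(1)}\quad\text{on a subset of $\Omega$ of measure }1-o(1).
\]
In particular, if $s<s_*$, then $|f^{\delta_\ell}|\to\infty$ in measure.
\item[(b)] For each $p>q$ there are data $g^{\delta_\ell}$ satisfying \eqref{noise} such that $\|f^{\delta_\ell}-\fd\|_p\to\infty$ for every choice of outputs.
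\end{itemize}
\end{theorem}

\begin{proof}
Take $\fd$ and $m=m_\ell$ from Proposition \ref{prop:plat}. Write $E_n=E_n(\fd)$ and $N=m^L$. Choose $v\in\Sigma_m$ with $\|Av-g\|_\Y\le(1+1/\ell)E_m$, and define $\delta=\delta_\ell$ by
\[
\tau\delta=\|Av-g\|_\Y .
\]
Then $\delta=m^{-\beta+o(1)}$ and $E_{\ell m}/(\tau\delta)\to1$. Hence there are $\eta=\eta_\ell\to0$ with
\begin{equation}\label{eta}
4(\tau^2\delta^2-E_{\ell m}^2)\le\eta^4\delta^2,\qquad\eta\ge1/\log m .
\end{equation}

\emph{Step 1: the noise.} Let $\Lambda$ be the hat function supported on $[0,1]$, and put
\[
\zeta(y)=\sum_{j=0}^k(-1)^j\binom kj\Lambda((k+1)y-j).
\]
This function is orthogonal to polynomials of degree less than $k$. It vanishes at $0$ and $1$, and has finitely many zeros in $[0,1]$. Let $Z:[0,1]\to[0,1]$ be the sawtooth function with $Z(0)=0$ and $m$ linear pieces of equal length, each onto $[0,1]$. For $0<\varepsilon\le1$ and $H>0$, define
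\[
h(x)=H\,\zeta\big(Z^{\circ L}(\min\{x_1/\varepsilon,1\})\big).
\]
This is a composition of $L$ univariate piecewise linear functions with $O(m)$ pieces each, so $h\in\Sigma_{Cm}$. It vanishes outside the slab $S=\{x\in\Omega:x_1<\varepsilon\}$. In $S$ it consists of $N$ rescaled, possibly reflected, copies of $H\zeta$. Taylor expansion in $x_1$ shows that Lemma \ref{lem:mom} applies with $\lambda=\varepsilon/N$, and so
\begin{equation}\label{Ah}
\|Ah\|_\Y\le C(\varepsilon/N)^aH\varepsilon^{1/2}=CHN^{-a}\varepsilon^{1/q}.
\end{equation}
Take $H=c\,\delta N^a\varepsilon^{-1/q}$, with $c$ so small that $\|Ah\|_\Y\le\delta$.

For $x\in S$ and $t$ uniformly distributed in $[-1,1]$, the probability that $|v(x)-\fd(x)+th(x)|\le2\eta H$ is at most $\min\{1,2\eta H/|h(x)|\}$. By Fubini's theorem we can fix $t\in[-1,1]$ with
\begin{equation}\label{anti}
\big|\{x\in S:|v-\fd+th|\le2\eta H\}\big|\le\varepsilon\int_0^1\min\{1,2\eta/|\zeta|\}=o(1)\,\varepsilon .
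\end{equation}
The data $g^\delta=g+tAh$ satisfy \eqref{noise}.

\emph{Step 2: every output reproduces the noise.} The network $v+th$ has residual exactly $\tau\delta$, so $n(\delta)\le Cm$. Let $f^\delta$ be any output and put $\tilde v=f^\delta-th\in\Sigma_{Cm}$. Then $\|A\tilde v-g\|_\Y\le\tau\delta$. For large $\ell$ the midpoint of $v$ and $\tilde v$ lies in $\Sigma_{\ell m}$. The parallelogram law and \eqref{eta} give
\[
\|A(\tilde v-v)\|_\Y^2=2\|A\tilde v-g\|_\Y^2+2\|Av-g\|_\Y^2-4\big\|A\tfrac{v+\tilde v}{2}-g\big\|_\Y^2\le\eta^4\delta^2 .
\]
Since $\tilde v-v\in\Sigma_{Cm}$, \eqref{bern} yields $\|\tilde v-v\|_q\le CN^a\eta^2\delta\le C\eta^2H\varepsilon^{1/q}$. By Chebyshev's inequality, the set where $|\tilde v-v|>\eta H$ has measure at most $C\eta^q\varepsilon$. Now $f^\delta-\fd=(v-\fd+th)+(\tilde v-v)$, so \eqref{anti} implies
\begin{equation}\label{large}
|f^\delta-\fd|\ge\eta H\quad\text{on a subset of $S$ of measure }(1-o(1))\varepsilon .
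\end{equation}
The term $o(1)$ is uniform in $\varepsilon$ and in the output.

\emph{Step 3: the choice of $\varepsilon$.} For (a), take $\varepsilon=1$. Then $\eta H=\delta m^{La+o(1)}=\delta^{1-La/\beta+o(1)}$, and \eqref{exponent} gives the claim. For (b), \eqref{large} gives $\|f^\delta-\fd\|_p\ge c\eta\delta N^a\varepsilon^{1/p-1/q}$. This exceeds $\ell$ when $\varepsilon=\varepsilon_\ell$ is small enough.
\end{proof}

Theorems \ref{thm:conv} and \ref{thm:div} together give the characterization.

\begin{corollary}\label{cor:iff}
Let $X$ be a solution class of order $s$, with $s\ne s_*$ in the exceptional case, and let $0<p\le\infty$. The outputs of Algorithm \ref{alg} converge to $\fd$ in $L^p(\Omega)$ for all $\fd\in X$ and all data satisfying \eqref{noise} if and only if
\[
p\le\frac{2}{2a+1}\qquad\text{and}\qquad s\ge\big(d\max\{1,L/2\}-1\big)a .
\]
For shallow networks on $\B$, the second condition reads $2a(d-1)\le d+3$.
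\end{corollary}

\begin{itemize}
\item\textbf{Answer to Q1:} A residual of order $\delta$ guarantees convergence for widths $o(\delta^{-1/(La)})$, in every dimension. This is sharp. For $\fd=0$, $\varepsilon=1$ and $m\asymp\delta^{-1/(La)}$, the network $h$ in \eqref{Ah} has residual at most $\delta$ and amplitude of order one. The same networks show that neither the factor $n^{La}$ nor the exponent $q$ in \eqref{bern} can be improved.
\item\textbf{Answer to Q2:} The width regularizes precisely in the range of Corollary \ref{cor:iff}, which never includes $L^2$. If $2a(d-1)>d+3$, removing the weight bound turns the uniform convergence on $\B$ proved in \cite{WZZ} into divergence in measure for some solutions.
\item\textbf{Answer to Q3:} The rate exponent is $(s-s_*)/(s+a)$, and it is sharp by Theorem \ref{thm:div}(a). It equals the classical exponent $s/(s+a)$ \cite{EHN} only if $d=1$ and $L\le2$. Each hidden layer beyond the second raises $s_*$ by $da/2$. The width exponent $1/\beta$ is sharp too: for $\fd$ from Proposition \ref{prop:plat} and $\delta=E_{m_\ell}(\fd)/(\tau+2)$, all admissible data give $n(\delta)>m_\ell=\delta^{-1/\beta+o(1)}$.
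\end{itemize}

\section{Examples}\label{sec:ex}

\begin{example}[Inverse source problem]
Let $A$ be the inverse of the Dirichlet Laplacian, with $\Y=L^2(\Omega)$. Then
\[
\|Af\|_2=\sup\Big\{\int_\Omega f\varphi:\ \varphi\in H^2\cap H_0^1,\ \|\Delta\varphi\|_2\le1\Big\}.
\]
By $H^2$ regularity on convex domains, Assumption \ref{ass} holds with $a=2$. Thus $q=2/5$, and the width of a shallow network regularizes on $\B$ if and only if $d\le2$. For $d=1$ this is the Fredholm equation of \cite[Example 1]{WZZ}. There the width is $O(\delta^{-1/4})$, compared with the general bound $O(\delta^{-2})$ of \cite{WZZ}, and the $L^q$ error is $O(\delta^{1/2})$. For $d=3$, the outputs can grow like $\delta^{-1/5+o(1)}$ on almost all of the cube.
\end{example}

\begin{example}[Computerized tomography]
For $d\ge2$, the Radon transform satisfies $\|Af\|_{L^2}\asymp\|f\|_+$ with $a=(d-1)/2$ \cite[Theorem II.5.1]{Nat86}. The width of a shallow network therefore regularizes on $\B$ if and only if $d\le3$. In the plane, $q=1$ and $s_*=(\max\{L,2\}-1)/2$. All images in $H^1(\Omega)$ are recovered in $L^1$ by networks with one, two or three hidden layers. With four or more, there are an image in $H^1(\Omega)$ and noisy data for which all outputs diverge in measure.
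\end{example}

\section{Conclusion and outlook}\label{sec:con}

For finitely smoothing linear problems, we have identified the smoothness threshold and the range of Lebesgue norms for which the width of an unconstrained ReLU network, chosen by the discrepancy principle, is a regularization parameter. Above the threshold no control of the weights is needed. Below it the method can fail whichever output is selected, and greater depth raises the threshold. The endpoint $s=s_*$ for $L=2$, $d\ge3$ remains open. Our counterexamples use worst-case noise, and the threshold for random noise is a separate question. So are other parameter choice rules, nonlinear operators, and the cost of finding a network that passes the discrepancy test.

\appendix

\section{Proof of Proposition \ref{prop:sob}}\label{app:sob}

We split $f$ into pieces $G$ of resolution $1/R$, and prove for integers $r\ge1$ that
\begin{equation}\label{block}
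E_{CR^{d/\nu}r}(G)\le CR^{-a}r^{-L(a+2)}\|G\|_{L^2}.
\end{equation}
Approximants may be taken from the $L^2$ closure of $\Sigma_n$. The reduction to univariate ridge profiles follows the idea of \cite{Pet98}. The use of digits and stored coefficients in deep networks is familiar from \cite{LSYZ}.

We use the following fact several times.
\begin{itemize}
\item[(F)] Let $Q$ be an axis-parallel box, $\pi$ a polynomial of degree at most $D$, and $v\ne0$. Then $\int_Qe(v\cdot x)\pi(x)\,dx=\int_\R ew$, where $w$ is a piecewise polynomial of degree less than $D+d$ with breakpoints at the values of $v\cdot x$ on the vertices of $Q$.
\end{itemize}
Indeed, for a monomial $\pi$, the function $w$ is a convolution of at most $d$ monomials restricted to intervals.

\subsection{Frequency blocks and ridge expansions}

An \emph{$R$-block} is a real function in $L^2(\R^d)$ whose spectrum lies in $\{R/2\le|\xi_i|=|\xi|_\infty\le R\}$ for some $i$. By symmetry we always take $i=1$ when approximating a block, and write $x=(x_1,x')$.

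\begin{lemma}\label{lem:blocks}
Let $\|f\|_{H^s(\Omega)}\le1$ and let $R_*$ be a large power of two. For each $R=2,4,8,\dots,R_*$ there are $d$ $R$-blocks of norm at most $CR^{-s}$, such that the difference $e$ between $f$ and the sum of all these blocks satisfies $\|e\|_+\le CR_*^{-s-a}$.
\end{lemma}

\begin{proof}
Let $\Pi_R$ be the projection onto frequencies $|\xi|_\infty\le R$. Take a smooth cutoff $0\le\chi\le1$ with $\chi=1$ on $\Omega$ and $\int\chi\le2$. The positive operator $\Pi_1\chi\Pi_1$ has trace at most $2\pi^{-d}<1$, so $\Pi_1(1-\chi)$ is invertible on the range of $\Pi_1$. Subtracting a suitable $(1-\chi)w$, with $w$ in that range, from an extension of $f$, we obtain an extension $F$ with $\Pi_1F=0$ and $\|F\|_{H^s}\le C$.

Put $\Pi=\Pi_{R_*}-\Pi_1$ and $R'=\fl{cR_*}$. For $\varphi\in\cP_{R'}$, extended by zero, we have $\|\Pi_1\varphi\|_{L^2(\R^d)}^2\le\pi^{-d}\|\varphi\|_2^2$ and the standard inverse estimate $\|\varphi\|_{H^{1/4}(\R^d)}\le C(R')^{1/4}\|\varphi\|_2$. For small $c$ it follows that $\langle\Pi\varphi,\varphi\rangle\ge\frac13\|\varphi\|_2^2$. Hence there is $\varphi\in\cP_{R'}$ with
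\[
e:=F-\Pi F-\Pi\varphi\perp\cP_{R'},\qquad\|\varphi\|_2\le3\|F-\Pi F\|_2\le CR_*^{-s}.
\]
Lemma \ref{lem:mom} gives the bound on $\|e\|_+$. The function $\Pi(F+\varphi)$ is bounded in $H^s(\R^d)$, and partitioning its spectrum gives the blocks.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $G$ be an $R$-block of norm one, and let $R=\rho m$ with integers $\rho,m$. Divide $\Omega$ into $\rho^{d-1}$ tubes $T=(0,1)\times Q'$, where $Q'$ is a cube of side $1/\rho$. On each tube,
\[
G(x)=\sum_{j\in\Z^{d-1}}p_{T,j}(v_j\cdot x),\qquad v_j=(1,j/m),
\]
where the $p_{T,j}$ are real with spectrum in $[-R,R]$ and, for every $K$,
\begin{equation}\label{ridge}
\sum_{T,j}(1+|j|/m)^{2K}\|p_{T,j}\|_{L^2(\R)}^2\le C_K\rho^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_T(x')$ be a cutoff at scale $1/\rho$ that equals one on $Q'$ and is supported in the tripled cube. Take the Fourier transform of $\chi_TG$ in $x_1$. For each $\xi_1$, expand the result in a Fourier series in $x'$ with period $2\pi m/|\xi_1|\ge2\pi/\rho$. Define $\hat p_{T,j}(\xi_1)$ as the coefficient of $e^{i\xi_1j\cdot x'/m}$. Inverting the transform and taking real parts gives the expansion. Parseval's identity for $\chi_TG$ and its $x'$-derivatives gives \eqref{ridge}, since $|\xi_1|\ge R/2$ and $\sum_T\|\partial^\alpha(\chi_TG)\|_{L^2}^2\le C_\alpha R^{2|\alpha|}$.
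\end{proof}

\subsection{One hidden layer}

We prove \eqref{block} for $L=1$ and an $R$-block $G$ of norm one. First consider a smooth profile $p$, a vector $v\ne0$, the interval $I=v\cdot\overline\Omega$ and an integer $M\ge1$. Up to an affine function, $p(t)=\int_I\sigma(t-z)p''(z)\,dz$ on $I$. Split $I$ into at most $2M$ intervals $J$ with $|J|\le|I|/M$ and $\int_J|p''|\le M^{-1}\int_I|p''|$.

Richter's theorem \cite{Ric} states that the integrals of $D$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $D$ atoms. Apply it to $|p''|\,dz$, including the sign of $p''$ in the integrands where needed. We obtain a signed measure $\mu$ with $O(M)$ atoms that satisfies $|\mu|(J)\le\int_J|p''|$ and has the same moments of orders $0$ and $1$ as $p''\,dz$ on each $J$. We may also preserve $O(M)$ further integrals. In the error
\[
e(t)=\int_I\sigma(t-z)\,\big(p''(z)\,dz-d\mu(z)\big),
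\]
only the interval $J$ containing $t$ contributes. Hence $|e|\le2|I|M^{-2}\int_I|p''|$. By (F), the further conditions can make $e(v\cdot x)$ orthogonal in $L^2(\Omega)$ to all polynomials of degree at most $M$, and to one more prescribed function.

Apply Lemma \ref{lem:ridge} with $\rho=1$. The set $\mathcal J_i=\{j:2^i\le1+|j|/R<2^{i+1}\}$, $i\ge0$, has at most $C(2^iR)^{d-1}$ elements. Put $M_i=\fl{2^{-id}Rr}$. If $M_i\ge1$, approximate the profiles with $j\in\mathcal J_i$ one after another with $M=M_i$, making each error orthogonal to the sum of the preceding errors in $\mathcal J_i$. The squared $L^2$ errors then add. We have $|I|\le C2^i$ and $\|p_j''\|_{L^2}\le R^2\|p_j\|_{L^2}$. By \eqref{ridge} and Lemma \ref{lem:mom}, the total error from $\mathcal J_i$ in $\|\cdot\|_+$ is at most
\[
C_KM_i^{-a-2}R^22^{(2-K)i}\le C2^{-i}R^{-a}r^{-a-2}
\]
for large $K$. If $M_i=0$, omit these profiles. Their sum has $L^2(\Omega)$ norm at most $C_K(2^iR)^{(d-1)/2}2^{-Ki}$, which obeys the same bound because $2^{id}>Rr$. The total width is at most $C\sum_i(2^iR)^{d-1}M_i\le CR^dr$. This proves \eqref{block}.

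\subsection{Several hidden layers}\label{app:deep}

Let $L\ge2$. We prove \eqref{block} for $G\in\cP_R$, where $R=\rho^2$ with $\rho$ an integer. In the exceptional case we assume in addition that $\rho^{d-2}$ divides $r$.

\emph{The approximant.} Put $k'=k+d$. For $p\in H^2(0,1)$, let $\cS p$ be the affine Taylor polynomial of $p$ at $0$ plus a step function on $k'$ equal intervals, chosen so that $p-\cS p$ is orthogonal to polynomials of degree less than $k'$. The step function exists and is unique, since such a polynomial cannot have mean zero on $k'$ disjoint intervals unless it vanishes. Let $\cS_h$ apply this linear operator, rescaled, on each interval of the grid $h\Z$. On each interval, $\|p-\cS_hp\|\le Ch^2\|p''\|$ in both $L^2$ and $L^\infty$.

Let $\mathcal V=\{1\}\times\{0,\dots,k-1\}^{d-1}$. No nonzero homogeneous polynomial of degree $l<k$ vanishes on $\mathcal V$, so the powers $(v\cdot x)^l$, $v\in\mathcal V$, span the homogeneous polynomials of degree $l$. By scaling, on each grid cube $Q$ of side $1/R$ we can write
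\[
G=\sum_{v\in\mathcal V}p_{Q,v}(v\cdot x),\qquad\deg p_{Q,v}<k,\qquad|p_{Q,v}''|\le CR^2\|G\|_{L^\infty(Q)}\ \text{ on }v\cdot Q .
\]
Let $M=Rr^L$ and $U=\sum_{v,Q}\one_Q\,(\cS_{1/M}p_{Q,v})(v\cdot x)$. Then $\|G-U\|_2\le Cr^{-2L}\|G\|_2$. Since the $v$ are integer vectors, (F) gives $G-U\perp\cP_M$. By Lemma \ref{lem:mom},
\[
\|G-U\|_+\le CR^{-a}r^{-L(a+2)}\|G\|_2 .
\]
It remains to show that $U$ lies in the closure of $\Sigma_{Cn}$, where $n=\rho^dr$.

\emph{Gates.} A \emph{gate} maps $(y,z)$ to $y\one[z>0]$. The function $\sigma(y+\lambda z)-\sigma(\lambda z)$ is bounded by $|y|$ and converges to the gate as $\lambda\to\infty$, locally uniformly on $\{z\ne0\}$. Consider a network with $L$ layers of $O(n)$ gates, whose inputs are affine functions of the preceding layer, and in which every input $z$ is nonzero almost everywhere. By induction on the layers, it is a bounded almost everywhere limit of elements of $\Sigma_{Cn}$. A gate with $z=1$ passes a value on. A difference of two gates gives $y\one[\fl z=i]$, provided $z\notin\Z$ almost everywhere. In particular, one layer computes $\fl z$ if also $|z|\le Cn$.

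\emph{Digits.} Fix $v$ and put $t=v\cdot x$. Let $M_1=Rr$ if $d\ge2$ and $L\ge3$, and let $M_1=\rho^dr$ otherwise. Let $M_j=Rr^j$ for $1<j<L$, and $M_L=k'M$. The ratios $r_j=M_j/M_{j-1}$ are integers, and $k'$ divides $r_L$. Define
\[
\iota_1=\omega_1=\fl{M_1t},\qquad\omega_j=\fl{M_jt}-r_j\fl{M_{j-1}t},\qquad\iota_j=\omega_j+r_jI_j\quad(2\le j\le L).
\]
The integers $I_j$ encode the cube $Q$ containing $x$. They are zero except in the following cases.
\begin{itemize}
\item If $d\ge2$ and $L\ge3$, then $I_2=\sum_i\rho^{i-1}\fl{\rho x_i}$ and $I_3=\sum_i\rho^{i-1}(\fl{Rx_i}-\rho\fl{\rho x_i})$.
\item If $d\ge2$ and $L=2$, then $I_2=\sum_{i\ge2}R^{i-2}\fl{Rx_i}+R^{d-1}\big(\fl{Rt}-\sum_iv_i\fl{Rx_i}\big)$.
\end{itemize}
In all cases $0\le\iota_j\le Cn$. Since $0\le\omega_j<r_j$ for $j\ge2$, the value of $\iota_j$ determines $\omega_j$ and $I_j$. In the first case $(\iota_2,\iota_3)$ determines $Q$. In the second case $\iota_1$ determines $\fl{Rt}$, and so $(\iota_1,\iota_2)$ determines $Q$, because $v_1=1$. If $d=1$, then $(\iota_1,\iota_2)$ determines $\fl{M_2x}$ and hence $Q$.

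The first layer computes $\iota_1$ and the $I_j$. Layer $j$ computes $\iota_j=\fl{z_j}$, and with it $\fl{M_jt}$, where
\[
z_j=M_jt-r_j\fl{M_{j-1}t}+r_jI_j
\]
is available from the preceding layer and is almost never an integer.

\emph{Products.} Let $\alpha\in\{0,1\}$ and let $\Gamma_1,\dots,\Gamma_{L-1}$ be arbitrary functions of two integers. Layers of $O(n)$ gates compute successively
\[
Y_{1,i}=t^\alpha\one[\iota_1=i],\qquad Y_{j+1,i'}=\Big(\sum_i\Gamma_j(i,i')Y_{j,i}\Big)\one[\iota_{j+1}=i'].
\]
The output $\sum_iY_{L,i}$ equals
\begin{equation}\label{chain}
t^\alpha\prod_{j<L}\Gamma_j(\iota_j,\iota_{j+1}).
\end{equation}
With $i=\fl{Mt}=\sum_{j<L}(M/M_j)\omega_j+\fl{\omega_L/k'}$, Taylor's formula gives
\[
(\cS_{1/M}p_{Q,v})(t)=\sum_{l<k}\frac{p_{Q,v}^{(l)}(i/M)}{l!\,M^l}\big(\gamma_l+\gamma_l'(Mt-i)\big),
\]
where $\gamma_l,\gamma_l'$ depend only on $\omega_L\bmod k'$. Expand the powers of $i$. We obtain a bounded number of terms, each a product of $t^\alpha$, a function of $Q$, and functions of single digits $\omega_j$. Each has the form \eqref{chain}. This proves \eqref{block}.

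\subsection{Summation outside the exceptional case}

Let $\|f\|_{H^s}\le1$. For $L=1$ use the pieces from Lemma \ref{lem:blocks}. For $L\ge2$ use the successive differences of the orthogonal projections of $f$ onto $\cP_R$, $R=1,4,16,\dots,R_*$. In both cases the pieces have norm at most $CR^{-s}$, and the remainder is at most $CR_*^{-s-a}$ in $\|\cdot\|_+$. Since $\beta<L(a+2)$, we can choose $\theta$ with
\[
\frac{s+a}{L(a+2)}<\theta<\frac d\nu .
\]
Apply \eqref{block} with $r=\lceil(R_*/R)^\theta\rceil$. The widths sum to $O(R_*^{d/\nu})$ and the errors to $O(R_*^{-s-a})$. Hence $E_n(f)\le Cn^{-\beta}\|f\|_{H^s}$.

This bound, applied with larger $s$, gives \eqref{smooth}. The statement $E_n(f)=o(n^{-\beta})$ then follows from $E_{2n}(f)\le E_n(f-F)+E_n(F)$ and the density of smooth functions $F$ in $H^s(\Omega)$.

\subsection{The exceptional case}

Let $L=2$, $d\ge3$ and $0<\epsilon<1$. Choose powers of two $N\asymp n^\epsilon$, $\rho\asymp n^{1/(d-1)}$ and $R_*\asymp n^{2/d}$. We show that every $R$-block $G$ of norm one with $R\le R_*$ satisfies
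\begin{equation}\label{block2}
E_{CN^{d+3}n}(G)\le CR^{-a}(R^d/n^2)^{a+2}.
\end{equation}
Since $s+a<d(a+2)$, summing over the $O(\log n)$ blocks of Lemma \ref{lem:blocks} then gives error $O(n^{-\beta})$ at width $O(N^{d+4}n)$. As $\epsilon$ is arbitrary, this proves the proposition. Call a quantity \emph{negligible} if it is $O(n^{-2(a+2)})$. We take $k$ and $K$ large in terms of $\epsilon$, so that the terms of size $n^{C(d)}N^{-k}$ and $n^{C(d)}N^{-K}$ below are negligible.

Suppose first that $R<\rho$. Project $G$ onto $\cP_{R'}$, where $R'\asymp NR$ is a power of four. The error is $O(N^{-k})$. Apply Section \ref{app:deep} with $r$ the least multiple of $(R')^{(d-2)/2}$ exceeding $n/R^{d/2}$. The width is $O(N^dn)$, and \eqref{block2} follows.

Now let $R=\rho m\ge\rho$. Apply Lemma \ref{lem:ridge} and discard the terms with $|j|>Nm$, whose sum is negligible by \eqref{ridge}. Index the entries of $j$ as $j_2,\dots,j_d$. Let $\mu_j$ be the least nonzero $|j_i|$, with $\mu_0=m$. Put
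\[
r=N^2\lceil n^2/R^d\rceil,\qquad M=Rr,\qquad h_j^{-1}=M\lceil m/\mu_j\rceil .
\]
Replace $p_{T,j}$ by $\cS_{h_j}p_{T,j}$. The error $e_{T,j}$ satisfies $\|e_{T,j}\|_{L^2(\R)}\le Cr^{-2}\|p_{T,j}\|_{L^2(\R)}$. The breakpoints do not depend on $T$. Hence one layer of
\[
C\sum_{|j|\le Nm}N/h_j\le CNM(Nm)^{d-1}\log n\le CN^{d+3}n
\]
gates provides the approximants on all tubes, and $O(\rho)$ more give the integer index of the tube containing $x$. A second layer of $O(\rho^{d-1})$ gates, with half-integer thresholds, selects the right approximant. Let $e=\sum_{T,j}\one_T\,e_{T,j}(v_j\cdot x)$ be the total error.

To estimate $\|e\|_2$, majorize $\one_T$ by a smooth cutoff supported in the tripled tube, with derivatives of order $l$ bounded by $C\rho^l$. For $j\ne j'$ there is a vector $w$ with $w\cdot v_j=1$, $w\cdot v_{j'}=0$ and $|w|\le2Nm$. By its vanishing moments, $e_{T,j}$ is the $k$th derivative of a function of norm at most $CM^{-k}\|e_{T,j}\|_{L^2}$. Integrating by parts $k$ times along $w$ gains a factor $C(Nm\rho/M)^k\le CN^{-k}$ in each cross term. The cross terms are therefore negligible, even after summing and taking the square root. The diagonal terms and \eqref{ridge} give $\|e\|_2\le Cr^{-2}$ up to a negligible term.

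For each $j$, tile $T$ by boxes with side $h_jm/|j_i|$ in each direction $i\ge2$ with $j_i\ne0$, and side $h_j$ in the other directions. These sides divide those of $T$ and are at most $1/M$, and $v_j\cdot x\in h_j\Z$ at all vertices. By (F), $e_{T,j}(v_j\cdot x)$ is orthogonal on each box to polynomials of degree less than $k$. Now split a test function with $\|\varphi\|_{H^a}\le1$ at frequency $M/N$. By the Bramble--Hilbert lemma, the low part contributes $O(N^{-k}\|e_{T,j}\|_{L^2})$ for each $(T,j)$, which is negligible in total. The high part contributes at most $(N/M)^a\|e\|_2$. This proves \eqref{block2}.\qed

\section{Proof of Proposition \ref{prop:bar}}

We remove neurons in rounds, in the manner of the partial colouring arguments for zonoids \cite{Mat}. Let $Z\subset S^d$ be compact, and let $\varrho_N(Z)$ be the least radius with which $N$ balls centred on $S^d$ cover $Z$. We claim that if $\mu$ in \eqref{barron} is a probability measure on $Z$, then for large $n$
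\begin{equation}\label{cover}
E_n(f)\le Cn^{-1/2-a/d}\varrho_{cn}(Z)^{3/2}.
\end{equation}

By continuity of $z\mapsto\sigma_z$ in $L^2$, it suffices to treat $f=\sum_{i=1}^Nw_i\sigma_{z_i}$ with $N>n$, $w_i>0$ and $\sum w_i=1$. Put $\varrho=\varrho_{cN}(Z)$. Suppose that $|z-z_0|\le\varrho$. Then $\sigma_z$ differs from $z\cdot(x,1)\,\one[z_0\cdot(x,1)>0]$ by at most $C\varrho$, and only where $|z_0\cdot(x,1)|\le C\varrho$. This subset of $\Omega$ has measure at most $C\varrho$. For small $c$ there is therefore a space $V\subset L^2(\Omega)$ of dimension at most $N/8$ that contains $\cP_R$ for some $R\asymp N^{1/d}$ and is within $C\varrho^{3/2}$ of every $\sigma_z$, $z\in Z$.

At least $N/2$ indices have $w_i\le2/N$. For vectors $y$ supported on these indices, let $Ty=\sum y_iw_i\sigma_{z_i}$. With $P_V$ the orthogonal projection onto $V$, the squared Hilbert--Schmidt norm of $(I-P_V)T$ is at most $C\varrho^3/N$. Impose the conditions $P_VTy=0$ and $\sum y_iw_i=0$, and require $y$ to be orthogonal to the first $\fl{N/8}$ right singular vectors of $(I-P_V)T$. This defines a subspace of dimension at least $N/5$ on which
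\[
\|Ty\|_2\le C\varrho^{3/2}|y|/N .
\]
An extreme point $y$ of its intersection with the cube $\{|y_i|\le1\}$ has at least $N/5$ coordinates equal to $\pm1$. After a change of sign, at least $N/10$ of them equal $-1$. The weights $w_i(1+y_i)$ thus form a probability measure with at most $9N/10$ atoms. The function changes by $Ty\perp\cP_R$, and $\|Ty\|_+\le CN^{-1/2-a/d}\varrho^{3/2}$ by Lemma \ref{lem:mom}. Repeat until at most $n$ atoms remain. The errors are dominated by a geometric series, which proves \eqref{cover}.

Since $\varrho_N(S^d)\le CN^{-1/d}$, the Jordan decomposition of $\mu$ gives the first assertion. For the second, write $\mu=\mu_1+\mu_2+\mu_3$, where $\mu_1$ has a polynomial density, $\mu_2$ is carried by a compact null set $Z$, and $\mu_3$ has arbitrarily small total variation. By the Funk--Hecke formula, $\mu_1$ represents a function in $C^\infty(\overline\Omega)$. Its error is $o(n^{-\beta})$ by \eqref{smooth}, since $\beta<a+2$ for $d\ge2$. The measure of the $\varrho$-neighbourhood of $Z$ tends to zero with $\varrho$, so $\varrho_N(Z)=o(N^{-1/d})$. Hence \eqref{cover} gives $o(n^{-\beta})$ for $\mu_2$. The first assertion handles $\mu_3$.\qed

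\section{Proof of Proposition \ref{prop:plat}}

We first construct a function that is hard to approximate at one given width. The argument adapts Warren's sign counting \cite{War} and the layerwise partition of parameter space in \cite{BHLM} from point values to integrals. We use the theorem that $m$ polynomials of degree at most $\Delta$ in $W$ real variables realize at most $(Cm\Delta)^W$ sign vectors in $\{-1,0,1\}^m$ \cite{War,PR}.

\begin{lemma}\label{lem:hard}
Let $n$ be large and $R=\lceil(n^\nu\log^2n)^{1/d}\rceil$. There is $w\in C_c^\infty(\Omega)$ with $\|w\|_{H^s}\le CR^s$, $\|Aw\|_\Y\le CR^{-a}$ and $E_n(w)\ge cR^{-a}$.
\end{lemma}

\begin{proof}
Let $B(x)=\prod_j(x_j(1-x_j))^k$ on $\Omega$ and $B=0$ elsewhere. Put $B_i=B(R\,\cdot-\,i)$ for the $D=R^d$ indices $i\in\{0,\dots,R-1\}^d$. Let $\vartheta\in\R^W$, $W\le Cn^\nu$, be the parameters of $u\in\Sigma_n$. We claim that the vector $(\operatorname{sign}\int uB_i)_i$ takes at most $n^{CW}$ values.

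Consider a list of at most $n^C$ affine functions of $x$ whose coefficients are polynomials of bounded degree in $\vartheta$. Assume that it includes functions defining the grid hyperplanes $x_j\in\{0,1/R,\dots,1\}$. Its \emph{cells} are the full-dimensional subsets of $\Omega$ on which all members have prescribed signs. There are at most $n^C$ cells. Fixing the signs of all minors of the coefficient matrix splits any set of parameters into at most $n^{CW}$ parts. By Cramer's rule, these signs determine which $d$-tuples of members have a unique common zero, and the sign of every member at that point. The vertices of a closed cell are those points whose signs are compatible with the cell, and its faces are determined by the members vanishing at each vertex. Hence, on each part, the sign vectors of the cells and their face lattices are constant, and the vertices are rational functions of $\vartheta$ of bounded degree.

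Start with the grid hyperplanes and the first-layer preactivations, and split the parameters in this way. On a given part and cell, the activation pattern of the first layer is fixed. The second-layer preactivations there are affine in $x$ with polynomial coefficients. Add all of them to the list and split again. After $L$ rounds there are at most $n^{CW}$ parts, and on each part $u$ is affine on each cell, with coefficients polynomial in $\vartheta$.

Subdivide the cells barycentrically into at most $n^C$ simplices. Their vertices are rational in $\vartheta$ of degree at most $n^C$. Split once more to fix the orientations of the simplices. On each part, $\int uB_i$ is now a rational function of $\vartheta$ of degree at most $n^C$. A last splitting fixes the signs of these $D\le n^C$ functions, which proves the claim.

We have $n^{CW}=e^{o(D)}$. By Hoeffding's inequality, a uniformly random $\epsilon\in\{\pm1\}^D$ agrees with a given vector in more than $3D/4$ places with probability at most $e^{-D/8}$. So there is an $\epsilon$ such that, for every $u\in\Sigma_n$, the set $I_u=\{i:\epsilon_i\int uB_i\le0\}$ has at least $D/4$ elements.

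Since $\partial_1^kB\ne0$, there is $\psi=\partial_1^k\chi$ with $\chi\in C_c^\infty(\Omega)$ and $\int\psi B=1$. Put $w=\sum_i\epsilon_i\psi(R\,\cdot-\,i)$. Then $\|w\|_{H^s}\le CR^s$ and $w\perp\cP_R$, so $\|Aw\|_\Y\le CR^{-a}$. The test function $\varphi=\sum_{i\in I_u}\epsilon_iB_i\in H_0^k(\Omega)$ satisfies $\|\varphi\|_{H^a}\le CR^a$ and $\int(w-u)\varphi\ge1/4$. Hence $\|w-u\|_-\ge cR^{-a}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plat}]
Let $X=H^s(\Omega)$. Apply Lemma \ref{lem:hard} at width $2n$ and multiply by $R^{-s}$. This gives smooth functions $w_n$ and numbers $\gamma_n=n^{-\beta+o(1)}$ with
\[
\|w_n\|_X\le C,\qquad\|Aw_n\|_\Y\le C_1\gamma_n,\qquad E_{2n}(w_n)\ge4\gamma_n .
\]
Let $\fd=\sum_\ell2^{-\ell}w_{n_\ell}$, with partial sums $F_\ell$, where $n_\ell=\ell^\ell n_\ell'$. Put $\Gamma_\ell=2^{-\ell}\gamma_{n_\ell}$. We choose the integers $n_\ell'$ inductively, growing so fast that
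\[
\ell^\ell=n_\ell^{o(1)},\qquad E_{n_\ell'}(F_{\ell-1})\le\Gamma_\ell,\qquad C_1\sum_{j>\ell}\Gamma_j\le\Gamma_\ell .
\]
The second condition can be met by \eqref{smooth}, because $\beta<L(a+2)$. It follows that
\[
E_{n_\ell}(\fd)\ge E_{2n_\ell}(2^{-\ell}w_{n_\ell})-E_{n_\ell}(F_{\ell-1})-\Gamma_\ell\ge2\Gamma_\ell,\qquad E_{n_\ell'}(\fd)\le(C_1+2)\Gamma_\ell .
\]
The $\ell$ ratios $E_{\ell m}(\fd)/E_m(\fd)$ with $m=\ell^jn_\ell'$, $0\le j<\ell$, are at most one and have product at least $2/(C_1+2)$. One of them is therefore at least $(2/(C_1+2))^{1/\ell}$, which tends to one. Let $m_\ell$ be the corresponding $m$. Then $E_{m_\ell}(\fd)\asymp\Gamma_\ell=m_\ell^{-\beta+o(1)}$.

For $X=\B$ and $d\ge2$, we have $s=(d+3)/2<s_*+2d$. The result follows from the Sobolev case and the embedding $H^{(d+3)/2}(\Omega)\subset\B$, which is \cite[Theorem 1]{MSX} applied on a ball containing $\Omega$. For $d=1$, replace each $w_n$ by a sufficiently fine piecewise linear interpolant. Its Barron norm is at most $C\|w_n''\|_1\le C$, and the other two bounds persist up to constants. The partial sums are then networks, so $E_n(F_{\ell-1})=0$ for large $n$, and the same argument applies.
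\end{proof}

\begin{thebibliography}{99}
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20(63), 2019.
\bibitem{BE} M.~Burger and H.~W. Engl. Training neural networks with noisy data as an ill-posed problem. \emph{Adv. Comput. Math.} 13:335--354, 2000.
\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{GKNV} R.~Gribonval, G.~Kutyniok, M.~Nielsen and F.~Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.} 55:259--367, 2022.
\bibitem{HH} R.~Heckel and P.~Hand. Deep decoder: concise image representations from untrained non-convolutional networks. \emph{ICLR}, 2019.
\bibitem{HSX} Q.~Hong, J.~W. Siegel and J.~Xu. A priori analysis of stable neural network solutions to numerical PDEs. arXiv:2104.02903.
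\bibitem{KO} B.~Kaltenbacher and J.~Offtermatt. A convergence analysis of regularization by discretization in preimage space. \emph{Math. Comp.} 81:2049--2069, 2012.
\bibitem{LMX} X.~Liu, T.~Mao and J.~Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53:5465--5506, 2021.
\bibitem{MSX} T.~Mao, J.~W. Siegel and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
\bibitem{Mat} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177:55--73, 1996.
\bibitem{Nat77} F.~Natterer. Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. \emph{Numer. Math.} 28:329--341, 1977.
\bibitem{Nat86} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.
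\bibitem{Pet88} P.~P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In \emph{Function Spaces and Applications}, Lecture Notes in Math. 1302, 363--377. Springer, 1988.
\bibitem{Pet98} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30:155--189, 1998.
\bibitem{PR} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I} 316:573--577, 1993.
\bibitem{Ric} H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl. Deutsch. Ges. Versicherungsmath.} 3:147--162, 1957.
\bibitem{Sei} T.~I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. \emph{J. Optim. Theory Appl.} 30:535--547, 1980.
\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24:481--537, 2024.
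\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{WZZ} L.~Wang, Q.~Zhu and Y.~Zhang. Shallow neural network yields regularization for ill-posed inverse problems. arXiv:2511.16171.
\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133:167--178, 1968.
\bibitem{ZWZ} Q.~Zhu, L.~Wang and Y.~Zhang. Deep neural network yields regularization for ill-posed inverse problems. arXiv:2606.00517.
\end{thebibliography}
\end{document}
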